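# Discrete-Time Adaptive Control Beyond Linear Growth: Dimension-Free Critical Exponents via Monge–Ampère Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror-descent adaptive control uses the structure of an unknown parameter matrix to improve transient performance, under a regressor of linear growth. We ask whether structure also enlarges the class of nonlinearities that feedback can stabilize. Suppose that the regressor grows like $\|X\|^b$ and the disturbance is bounded. We show that, if the parameter lies on a real-analytic set of dimension $n$, stabilization is possible for every $b<2^{1/n}$, in any ambient dimension. The constant $2^{1/n}$ is optimal. In particular, the classical critical exponent $4$ for one linear parameter becomes $2$ for one analytic parameter. Smoothness cannot replace analyticity. For low-rank matrices with $n$ degrees of freedom, the critical exponent exceeds one by an amount of order $\ln(n)/n$. Large square rank-one matrices and pure density matrices tolerate strictly less growth than a linear space of the same dimension. The stabilizing controller predicts with a median of the equilibrium measure of the complexified set of consistent parameters.

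## 1. Introduction

### 1.1 Problem description

Boveiri and Mohajerin Esfahani [1] study the system

$$X_{t+1}=\mathcal A(X_t)+\mathcal B\big(\Theta\Psi(X_t,t)+U_t\big)+W_t. \tag{1}$$

Here $X_t\in\mathbb R^{n_1\times n_2}$ and $U_t\in\mathbb R^{m\times n_2}$. The linear operators $\mathcal A,\mathcal B$ and the regressor $\Psi$ are known, and $\mathcal F:=\mathcal A-\mathcal B\mathcal K$ is Schur stable for a known $\mathcal K$. The unknown $\Theta$ belongs to a known set $\Omega\subseteq\mathbb R^{m\times k}$ of, for example, sparse, low-rank or density matrices. The ambient dimension $d=mk$ is large.

The guarantees in [1] concern $W_t=0$ and linearly growing $\Psi$. We allow any disturbance with $\|W_t\|_\infty\le w$, where $w>0$ is known, and we relax the growth condition.

**Assumption 1 (Growth exponent $b\ge1$).** There are constants $c_1,c_2$ such that $\|\Psi(X,t)\|\le c_1+c_2\|X\|^b$ for all $(X,t)$.

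**Definition (Critical exponent).** The set $\Omega$ *tolerates* $b$ if every system (1) satisfying Assumption 1 admits a deterministic causal controller such that $\sup_t\|X_t\|<\infty$ for all $\Theta\in\Omega$, all $X_0$ and all admissible disturbances. The supremum of the tolerated exponents is $b^*(\Omega)$.

Without structure, $b^*(\mathbb R^{m\times k})\to1$ as $d\to\infty$ [4, 5]. Linear growth is then the most that a dimension-free theory can allow on this scale. Our question is: *how much faster may the regressor grow when $\Omega$ has low intrinsic dimension, and does that dimension alone determine the answer?*

The disturbance is essential here. If $W_t=0$, an estimate that interpolates all past data makes at most $d$ prediction errors, whatever the growth.

**Control law.** At time $t+1$ the controller can compute

$$Y_t:=X_{t+1}-\mathcal A(X_t)-\mathcal B(U_t)=\mathcal B\big(\Theta\Psi(X_t,t)\big)+W_t .$$

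Given a prediction $\widehat Y_t$ of $Y_t$ and a bounded reference input $U_t^{\rm d}$, we apply

$$U_t=-\mathcal K(X_t)-\mathcal B^\dagger(\widehat Y_t)+U_t^{\rm d}, \tag{2}$$

where $\mathcal B^\dagger$ is the pseudoinverse. With $\Pi=\mathcal B\mathcal B^\dagger$, the closed loop is

$$X_{t+1}=\mathcal F(X_t)+\mathcal B(U_t^{\rm d})+\Pi(Y_t-\widehat Y_t)+(I-\Pi)W_t. \tag{3}$$

The reference trajectory obeys $X^{\rm d}_{t+1}=\mathcal F(X_t^{\rm d})+\mathcal B(U^{\rm d}_t)$. We write $E_t:=\|Y_t-\widehat Y_t\|_\infty$.

### 1.2 Contributions

We say that $\Omega$ has *analytic dimension at most $n$* if it is covered by countably many images of real-analytic maps defined on open subsets of $\mathbb R^n$. Every semialgebraic set of dimension $n$ qualifies, including the structured classes of [1].

**Update law.** In a local chart, write $\Theta=\phi(\zeta^*)$ with $\zeta^*\in\mathbb R^n$, and extend $F_t(\zeta):=\mathcal B(\phi(\zeta)\Psi(X_t,t))$ to complex $\zeta$. Starting from the closed unit ball $V_0\subset\mathbb C^n$, we set

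$$\boxed{\begin{aligned}\widehat Y_t&=\text{entrywise median of }\operatorname{Re}F_t\text{ under }\mu_{V_t},\\ V_{t+1}&=\{\zeta\in V_t:\ \|F_t(\zeta)-Y_t\|_\infty\le\delta_t\}.\end{aligned}} \tag{4}$$

Here $\delta_t$ is a tolerance and $\mu_V$ is the equilibrium measure recalled in Section 3.1.

**(i) A sharp dimension-free exponent.** Over all ambient dimensions,

$$\inf\{b^*(\Omega):\ \Omega\text{ has analytic dimension at most }n\}=2^{1/n}.$$

This is Corollary 4 together with Theorem 7. Stabilization holds for general holomorphic parameterizations, without excitation or identifiability (Theorem 3). For $C^\infty$ curves, the corresponding infimum is $1$ (Proposition 8).

**(ii) The effect of degree.** Among images of polynomial maps of degree at most $D$ in $n$ variables, the worst value of $b^*-1$ is, up to absolute constants (Corollary 10),

$$\frac1n\Big(1+\frac{\ln n}{\ln(1+D)}\Big).$$

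**(iii) Low rank and pure states.** A linear space of dimension $n$ has critical exponent

$$\beta_n:=\frac{(n+1)^{1+1/n}}{n}=1+(1+o(1))\frac{\ln n}{n}.$$

Low-rank classes have the same order, but dimension does not determine the constant (Corollary 12):

| Parameter set | Dimension $n$ | Limit points of $(b^*-1)\,n/\ln n$ |
|---|---|---|
| $s$-sparse (benchmark) | $s$ | $1$ |
| rank at most $s$ | $s(m+k-s)$ | in $[1/4,\,1]$ |
| $k\times k$, rank at most one | $2k-1$ | in $[1/4,\,2/3]$ |
| $k\times k$ pure density matrices | $k-1$ | in $[1/4,\,1/2]$ |

### 1.3 Motivation and related literature

**Limits of feedback.** Guo [2] found the critical exponent $4$ for one linear parameter under stochastic noise, and Li and Xie [3] proved it for bounded disturbances. Several linear parameters with strictly ordered growth rates are governed by the polynomial criterion of [4, 5]. The number $\beta_n$ is what that criterion gives when all rates are set equal. We use it as a benchmark and claim no novelty for it.

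The closest work concerns nonlinear parameterizations. Li and Guo [6] prescribe the growth rates of the parameter sensitivities, strictly ordered when there are several, and again find $4$ for one parameter. Liu [7] obtains the exact exponent $3\sqrt3/2=\beta_2$ for a power law with unknown coefficient and unknown power. H. Li [8] treats very general parameterizations under linear growth. We assume only an upper bound on the model, so sensitivities may vanish or become dependent. The resulting threshold is strictly below $\beta_n$ for every $n$.

**Origin of the tools.** Rule (4) is a version of the halving algorithm [9]. Median cuts of an enlarged consistent set also appear in contextual search [10]. The capacity is that of Bedford and Taylor [11]. Its use here was suggested by its role in Kolmogorov's problem on the widths of classes of holomorphic functions [14]. Building an escaping trajectory first and fixing the parameter afterwards is standard [3, 5, 7].

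**Paper structure.** Section 2 shows that mirror descent fails under superlinear growth. Section 3 analyzes (4), and Section 4 proves the converse results. Section 5 treats bounded degree and low rank. Section 6 concludes.

**Notation.** $\|\cdot\|_\infty$ is the entrywise maximum norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. $B_R$ is the open Euclidean ball of radius $R$ about the origin of $\mathbb C^n$. The length of a binary word $v$ is $|v|$.

## 2. Motivating Example: Mirror Descent under Superlinear Growth

Consider the scalar system

$$x_{t+1}=\langle\Theta,\Phi(x_t,t)\rangle+u_t+w_t. \tag{5}$$

It is an instance of (1), with $n_1=1$, $n_2=m$, $\mathcal A=0$, $\mathcal K=0$, $\mathcal B(U)=(\operatorname{Tr}U,0,\dots,0)$ and $\Psi=\Phi^\top$.

Let $d\ge2$ and $w_t=0$, and run the scheme of [1] from $\widehat\Theta_0\ne\Theta$. The mirror map $f$ may be any function that is $\mu$-strongly convex for a norm with dual $\|\cdot\|_*$. Write $\Phi_t=\Phi(x_t,t)$. The Polyak-type step size is at most $\mu/\|\Phi_t\|_*^2$, and $\nabla f^*$ is $(1/\mu)$-Lipschitz. Hence

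$$\|\widehat\Theta_{t+1}-\widehat\Theta_t\|\le|x_{t+1}|/\|\Phi_t\|_* .$$

For $b>1$, take $\Phi(x,t)=|x|^bS_t$, where $\|S_t\|_*=1$ and $\langle\Theta-\widehat\Theta_t,S_t\rangle=2x_t^{1-b}$. The dual sphere is connected, so such an $S_t$ exists as long as $\|\Theta-\widehat\Theta_t\|\ge2x_t^{1-b}$. Then $x_t=2^tx_0$, and the estimate travels a total distance of at most $2x_0^{1-b}/(1-2^{1-b})$. For large $x_0$ this is below $\frac12\|\Theta-\widehat\Theta_0\|$, so the construction continues forever.

The state therefore diverges for every mirror map, even if $\Theta$ is $1$-sparse. Structure has to be used in a different way.

## 3. Capacity Updates for Discrete-Time Adaptive Control

### 3.1 Preliminaries

Fix a ball $B_R$. For a compact set $V\subset B_R$, let $\omega_V$ be the upper semicontinuous regularization of

$$\sup\{g:\ g\text{ plurisubharmonic on }B_R,\ g\le0,\ g\le-1\text{ on }V\}.$$

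The *equilibrium measure* is $\mu_V:=(dd^c\omega_V)^n$, and the *capacity* $\operatorname{cap}(V)$ is its total mass. We use the following published facts. For the first two, see [11] and [12, Ch. 4]. For the third, see [13, Sec. 3].

**(P1)** The measure $\mu_V$ is finite, nonnegative and supported on $V$. Moreover, $\omega_V=-1$ holds $\mu_V$-almost everywhere.

**(P2)** Capacity is nondecreasing in $V$ and nonincreasing in the surrounding domain. With $dd^c$ suitably normalized, $\operatorname{cap}(\overline B_r)=(\ln(R/r))^{-n}$. Consequently, any closed ball of radius $r$ inside $B_R$ has capacity at least $(\ln(2R/r))^{-n}$.

**(P3)** Let $g_0,\dots,g_n$ be bounded, nonpositive plurisubharmonic functions that tend to zero at $\partial B_R$ and have finite Monge–Ampère mass. Then $\int(-g_0)\,dd^cg_1\wedge\dots\wedge dd^cg_n$ is finite and symmetric in $g_0,\dots,g_n$.

The integral in (P3) is nonincreasing in $g_0$, and so by symmetry in every argument. If $V'\subseteq V$, then $\omega_V\le\omega_{V'}$. Therefore

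$$\operatorname{cap}(V')=\int(-\omega_{V'})\,d\mu_{V'}\le\int(-\omega_{V'})\,d\mu_V. \tag{6}$$

**Rises.** Equip the state space with a norm in which $\mathcal F$ contracts by a factor $\gamma<1$. By (3), $\|X_{t+1}\|\le\gamma\|X_t\|+c(1+E_t)$ for a constant $c$. For a level $\ell_0\ge\max\{1,\ln\|X_0\|\}$, put

$$\ell_t:=\max\{\ell_0,\ln\|X_t\|\},\qquad \bar\ell_t:=\max_{i\le t}\ell_i .$$

Call $t$ a *rise* if $\ell_{t+1}>\ell_t$, and a *record* if $\ell_{t+1}>\bar\ell_t$. At a rise, $(1-\gamma)e^{\ell_{t+1}}\le c(1+E_t)$. For all sufficiently large $\ell_0$, it follows that

$$E_t\ge\frac{1-\gamma}{2c}\,e^{\ell_{t+1}}\quad\text{at every rise.} \tag{7}$$

The following lemma reduces the problem to a single chart.

**Lemma 1 (Countable unions).** *If $\Omega\subseteq\bigcup_{j\ge1}\Omega_j$ and each $\Omega_j$ is compact, then $b^*(\Omega)\ge\inf_jb^*(\Omega_j)$.*

*Proof.* Let every $\Omega_j$ tolerate $b$. Assumption 1 is invariant under time shifts, so a controller for $\Omega_j$ can be started at any time. Beginning with $j=1$, run it until no element of $\Omega_j$ explains the data of the current phase with admissible disturbances, and then pass to $j+1$.

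The index never passes a set containing $\Theta$, so there is a last phase. In that phase the consistent subsets of $\Omega_j$ are nonempty, compact and nested, so they have a common point. The observed trajectory is an admissible trajectory for that parameter, and is therefore bounded. ∎

### 3.2 Closed-loop stability and finite-time performance

The key step is that a large prediction error destroys capacity.

**Lemma 2 (Capacity halving).** *Let $V\subset B_R$ be compact with positive capacity. Let $f$ be holomorphic on $B_R$, and let $\hat y$ be a median of $\operatorname{Re}f$ under $\mu_V$. Suppose that $y\in\mathbb R$, that $|f-y|\le M$ on $B_R$, and that $|y-\hat y|\ge\delta$, where $0<\delta<M$. Then every compact set $V'\subseteq V\cap\{|f-y|\le\delta\}$ satisfies*

$$\operatorname{cap}(V')\le\Big(1-\frac{\ln(|y-\hat y|/\delta)}{2\ln(M/\delta)}\Big)\operatorname{cap}(V).$$

*Proof.* The function

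$$g:=\max\Big\{-1,\ \frac{\ln(|f-y|/M)}{\ln(M/\delta)}\Big\}$$

is plurisubharmonic, nonpositive and equal to $-1$ on $V'$. Thus $g\le\omega_{V'}$, and (6) gives $\operatorname{cap}(V')\le\int(-g)\,d\mu_V$.

On a set carrying at least half of $\mu_V$, the median $\hat y$ lies between $\operatorname{Re}f$ and $y$. On that set $|f-y|\ge|y-\hat y|$, and so

$$-g\le1-\frac{\ln(|y-\hat y|/\delta)}{\ln(M/\delta)}.$$

Elsewhere $-g\le1$. Integrating proves the claim. ∎

We state the main result for a general nonlinear parameterization.

**Theorem 3 (Stability and tracking).** *Replace $\Theta\Psi(X,t)$ in (1) by $G(\zeta^*,X,t)$, where $\zeta^*\in\mathbb R^n$ is unknown and $|\zeta^*|\le\frac12$. Suppose that $G(\cdot,X,t)$ is holomorphic on $B_2$, is real at real points, and satisfies*

$$\sup_{\zeta\in B_2}\|G(\zeta,X,t)\|_\infty\le c_G(1+\|X\|^b),\qquad 1\le b<2^{1/n}.$$

*Apply (2) and (4) with $F_t=\mathcal B(G(\cdot,X_t,t))$, $R=2$ and $\delta_t=2w$. Then:*

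1. *The state is bounded, and $E_t\ge4w$ for only finitely many $t$. Both bounds are uniform in $\zeta^*$ and the disturbance, and depend on $G$ only through $(n,b,c_G)$.*
2. *We have $\limsup_t\|X_t-X_t^{\rm d}\|\le Cw$, where $C$ depends only on the linear part of the system.*

*Proof.* Put $\delta=2w$. By the growth bound, Cauchy's estimate and (7), there is a constant $h\ge2$, independent of the sufficiently large level $\ell_0$, such that:

- (a) $\|F_t-Y_t\|_\infty\le M_t:=\delta e^{b\ell_t+h}$ on $B_2$;
- (b) $\|F_t(\zeta)-F_t(\zeta^*)\|_\infty\le w$ whenever $|\zeta-\zeta^*|\le4e^{-b\ell_t-h}$;
- (c) $E_t\ge\delta e^{\ell_{t+1}-h}$ at every rise.

Fix $\bar b\in(b,2^{1/n})$, and take $\ell_0$ so large that

$$\frac{1-h/\ell_0}{b+h/\ell_0}\ge\frac1{\bar b}. \tag{8}$$

Write $C_t:=\operatorname{cap}(V_t)$. By (b), $V_{t+1}$ contains the closed ball of radius $4e^{-b\bar\ell_t-h}<\frac12$ about $\zeta^*$. Hence (P2) and (8) give

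$$C_{t+1}\ge(b\bar\ell_t+h)^{-n}\ge(\bar b\,\bar\ell_t)^{-n}. \tag{9}$$

In particular, the medians in (4) are defined. Consider the Lyapunov function

$$L_t:=C_t\,\ell_t^{\,n}.$$

If $t$ is not a rise, neither factor increases, so $L_{t+1}\le L_t$.

Let $t$ be a rise, and put $z:=\ell_{t+1}/\ell_t$. A median lies between the extreme values of the function, so $E_t\le M_t$. Together with (c) and (8), this yields

$$1\ge\frac{\ln(E_t/\delta)}{\ln(M_t/\delta)}\ge\frac{\ell_{t+1}-h}{b\ell_t+h}\ge\frac z{\bar b}.$$

Apply Lemma 2 to an entry at which $E_t$ is attained. Since $z\le\bar b$ and $z(1-z/(2\bar b))\le\bar b/2$, we obtain

$$L_{t+1}\le z^n\Big(1-\frac z{2\bar b}\Big)L_t\le\frac{\bar b^{\,n}}2\,L_t . \tag{10}$$

The factor $\bar b^{\,n}/2$ is less than one.

Every record is a rise, and at a record (9) gives $L_{t+1}\ge\bar b^{-n}$. Since $L_0=(\ell_0/\ln2)^n$, the number of records is at most

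$$N:=\frac{n\ln(\bar b\,\ell_0/\ln2)}{\ln(2/\bar b^{\,n})}.$$

Each record multiplies $\bar\ell_t$ by at most $\bar b$. Therefore $\ln\|X_t\|\le\bar b^{N}\ell_0$ for all $t$.

Now put $H:=\bar b^{N+1}\ell_0$. Then $\ln(M_t/\delta)\le H$ and $H^{-n}\le C_t\le(\ln2)^{-n}$ for all $t$. By Lemma 2, every step with $E_t\ge2\delta$ multiplies $C_t$ by at most $1-\ln2/(2H)$. There are thus at most $(2nH/\ln2)\ln(H/\ln2)$ such steps. After the last one, (3) shows that $X_t-X_t^{\rm d}$ is driven through $\mathcal F$ by an input of size $O(w)$. ∎

**Corollary 4 (Dimension-free exponent).** *If $\Omega$ has analytic dimension at most $n$, then $b^*(\Omega)\ge2^{1/n}$.*

*Proof.* A real-analytic map extends holomorphically near each point of its domain. After translation and rescaling, $\Omega$ is therefore covered by countably many compact sets $\phi(\overline B_{1/2}\cap\mathbb R^n)$, with $\phi$ bounded and holomorphic on $B_2$ and real at real points. Apply Theorem 3 to $G=\phi(\zeta)\Psi(X,t)$, and then Lemma 1. ∎

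**Remark 1 (Interpretation of the exponent).** Along the fastest escape, $\ln\|X_t\|$ is multiplied by $b$ at each step. The capacity of the smallest resolvable ball then shrinks by the factor $b^{-n}$, while the capacity of the consistent set is halved. The escape can persist only if $b^n\ge2$.

## 4. Limits of Feedback on Structured Sets

### 4.1 Escaping trajectories

The converse results use the scalar system (5) with $|w_t|\le1$. Its regressor will be smooth, time-invariant and known to the controller.

**Lemma 5 (Escape).** *Let $z>1$, $\rho\in(0,1)$, $C\ge1$ and $a_t=a_0z^t$ with $a_0>0$. Suppose that each binary word $v$ carries a nonempty compact set $\Omega_v\subseteq\Omega$, a matrix $\Phi_v$ with $\|\Phi_v\|_{\rm F}\le C$, and numbers $y_{v0},y_{v1}$. Suppose that, for $\iota\in\{0,1\}$ and $t=|v|$,*

$$\Omega_{v\iota}\subseteq\Omega_v,\qquad\sup_{\Theta\in\Omega_{v\iota}}|\langle\Theta,\Phi_v\rangle-y_{v\iota}|\le Ce^{-a_t},\qquad|y_{v1}-y_{v0}|\ge e^{-\rho a_t}.$$

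*Then $b^*(\Omega)\le z/(1-\rho)$.*

*Proof.* Fix $b>z/(1-\rho)$ and put $r_t=e^{a_t/b}$. The fractional part of the state will encode the current word.

Assign to the words pairwise disjoint closed intervals $I_v\subset(0,1)$ with midpoints $\kappa_v$. Let $\chi_v:\mathbb R\to[0,1]$ be smooth, $1$-periodic, supported in $I_v+\mathbb Z$ and equal to $1$ at $\kappa_v$. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Define

$$\Phi(x):=\sum_v\chi_v(x)\,\eta\Big(\frac x{r_{|v|}}\Big)\frac{e^{a_{|v|}}}{2C}\,\Phi_v .$$

The sum is locally finite, and at each $x$ at most one term is nonzero. Hence $\Phi$ is smooth and $\|\Phi(x)\|_{\rm F}\le|x|^b$.

Since $1-\rho>z/b$, there is $t_0$ such that $e^{(1-\rho)a_t}/(4C)\ge2r_{t+1}+1$ for all $t\ge t_0$. Label the initial time $t_0$ and fix any controller. We construct a trajectory and a growing word $v$ with

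$$|v|=t,\qquad x_t\in\kappa_v+\mathbb Z,\qquad|x_t|\ge2r_t .$$

Start from any such word and state. Given $u_t$, the two numbers $u_t+e^{a_t}y_{v\iota}/(2C)$ are at least $e^{(1-\rho)a_t}/(2C)$ apart. One of them therefore has modulus at least $2r_{t+1}+1$. Choose that $\iota$, and let $x_{t+1}$ be a point of $\kappa_{v\iota}+\mathbb Z$ within $\frac12$ of that number.

The nested compact sets along the resulting infinite word have a common point $\Theta$. Since $\Phi(x_t)=e^{a_t}\Phi_v/(2C)$, we have

$$|x_{t+1}-u_t-\langle\Theta,\Phi(x_t)\rangle|\le\tfrac12+\tfrac12 .$$

The unbounded trajectory is thus produced by $\Theta$ and an admissible disturbance. ∎

Nonlinear dependence helps the adversary because an accurate measurement can leave several distant candidates. Measuring $\xi^2$, for instance, leaves the sign of $\xi$ for a later step. The next construction repeats this at every scale.

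Let $\mathcal P$ be a finite-dimensional space of polynomials on $\mathbb R^\nu$ that is invariant under translations and dilations. A *splitter of depth $j$* in $\mathcal P$ consists of:

- points $\xi_\sigma\in[-\frac12,\frac12]^\nu$, indexed by $\sigma\in\{0,1\}^j$;
- integers $1\le q_i\le D_i$, for $0\le i<j$;
- for each word $\pi$ of length $i<j$, a polynomial $P_\pi\in\mathcal P$ of degree at most $D_i$ such that $P_\pi(\xi)=\sigma_{i+1}+O(|\xi-\xi_\sigma|^{q_i})$ near $\xi_\sigma$ whenever $\sigma$ extends $\pi$.

We say that $\Omega$ *carries $g$ copies of $\mathcal P$* if there is a continuous map $\phi:([-1,1]^\nu)^g\to\Omega$ such that $P(\tau_\alpha)$ is an affine function of $\phi(\tau)$, for every $P\in\mathcal P$ and every block $\tau_\alpha$ of $\tau$.

**Lemma 6 (Iterated splitting).** *Let $\Omega$ carry $g$ copies of a space with a splitter of depth $j$. If $z>1$ and*

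$$\rho:=z^{-jg}\,\frac{\max_iD_iz^{-i}}{\min_iq_iz^{-i}}<1,$$

*then $b^*(\Omega)\le z/(1-\rho)$. In particular, if $q_i=1$ and $D_i=D$ for all $i$, then*

$$b^*(\Omega)\le D^{1/N}\beta_N,\qquad N=j(g-1)+1. \tag{11}$$

*Proof.* Put $r_l=\exp(-Az^{jl})$ for $l\ge-g$. Take $A$ so large that $r_l\le r_{l-g}/2$ for all $l\ge0$.

We first attach a product of cubes to each word whose length is a multiple of $j$. For the empty word, block $\alpha\in\{0,\dots,g-1\}$ has center $0$ and half-width $r_{\alpha-g}$. At stage $l\ge0$, block $\alpha=l\bmod g$ has some center $\bar\tau$ and half-width $r:=r_{l-g}$. The next $j$ letters $\sigma$ replace this cube by its subcube with center $\bar\tau+r\xi_\sigma$ and half-width $r_l$.

For an arbitrary word $v$, take the union of the products attached to its shortest extensions of length divisible by $j$. Let $\Omega_v$ be the image of this union under $\phi$. These sets are compact and nested.

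Let $|v|=t=lj+i$ with $0\le i<j$, and let $\pi$ consist of the last $i$ letters of $v$. The polynomial

$$f_v(\tau):=r^{D_i}P_\pi\big((\tau_\alpha-\bar\tau)/r\big)$$

belongs to $\mathcal P$, and its coefficients are bounded uniformly in $v$. Up to an additive constant, it therefore equals $\langle\phi(\tau),\Phi_v\rangle$ with $\Phi_v$ uniformly bounded. On the cubes defining $\Omega_{v\iota}$,

$$|f_v-\iota\,r^{D_i}|\le Cr^{D_i}(r_l/r)^{q_i}\le Cr_l^{q_i}.$$

Set $a_t:=Az^t\min_{i'}q_{i'}z^{-i'}$. Then $r_l^{q_i}\le e^{-a_t}$ and $r^{D_i}\ge e^{-\rho a_t}$, so Lemma 5 applies.

In the special case, $\rho=Dz^{-N}$. Choosing $z^N=D(N+1)$ gives (11). ∎

### 4.2 Sharpness and the role of analyticity

Let $\mathcal V_{n,D}\subset\mathbb R^{n\times D}$ be the set of Vandermonde matrices with rows $(\tau_\alpha,\tau_\alpha^2,\dots,\tau_\alpha^D)$, where $\tau\in[-1,1]^n$. It has analytic dimension at most $n$, and it carries $n$ copies of the univariate polynomials of degree at most $D$.

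**Theorem 7 (Sharpness).** *For every $n\ge1$, $\ \lim_{D\to\infty}b^*(\mathcal V_{n,D})=2^{1/n}$.*

*Proof.* Corollary 4 gives the lower bound. For the upper bound, fix $z>2^{1/n}$ and $j\ge1$, and choose $2^j$ distinct points $\xi_\sigma$. Hermite interpolation provides a splitter with $q_i=\lceil z^i\rceil$ and $D_i=2^jq_i$. Since $1\le q_iz^{-i}\le2$,

$$\rho\le2\,(2/z^n)^j .$$

For large $j$, Lemma 6 gives $b^*(\mathcal V_{n,D})\le z/(1-\rho)$ for all $D\ge D_{j-1}$. Let $j\to\infty$, and then $z\downarrow2^{1/n}$. ∎

**Remark 2 (One parameter).** Degree five already breaks the exponent $4$. Take the points $\pm\frac14,\pm\frac12$. An affine function of $\xi^2$ identifies the modulus. Given the modulus, a quintic with triple contact at the two remaining points identifies the sign. Thus $(q_0,D_0)=(1,2)$ and $(q_1,D_1)=(3,5)$. With $z=3$ we get $\rho=2/9$, so $b^*(\mathcal V_{1,5})\le27/7$.

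**Proposition 8 (Smooth curves).** *For every $N\ge1$, there is an embedded $C^\infty$ arc $\Gamma\subset\mathbb R^{N+1}$ with $b^*(\Gamma)\le\beta_N$. Hence no exponent $b>1$ is tolerated by all smooth curves.*

*Proof.* Let $z^N=N+1$ and $a_t=z^t$ for $t\in\mathbb Z$. Let $\chi$ be smooth and $1$-periodic, equal to $0$ on $[0,\frac1{12}]$ and to $1$ on $[\frac14,\frac13]$. With $\mathbf e_0,\dots,\mathbf e_{N-1}$ the standard basis of $\mathbb R^N$, let $\Gamma$ be the graph over $[0,1]$ of

$$\tau\mapsto\sum_{t\ge0}e^{-a_{t-N}}\chi(4^t\tau)\,\mathbf e_{t\bmod N}.$$

Every differentiated series converges uniformly, so $\Gamma$ is smooth.

If $\tau=\sum_{t\ge0}v_t4^{-t-1}$ with $v_t\in\{0,1\}$, then $\chi(4^t\tau)=v_t$. Let $\Omega_v$ consist of the points of $\Gamma$ over those $\tau$ of this form whose digits begin with $v$. For $|v|=t$, let $\Phi_v$ select the coordinate $t\bmod N$. On $\Omega_{v\iota}$, this coordinate equals a constant determined by $v$, plus $\iota e^{-a_{t-N}}$, plus a tail of size $O(e^{-a_t})$. Lemma 5 applies with $\rho=1/(N+1)$. ∎

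## 5. Polynomial and Low-Rank Structure on $\Theta$

### 5.1 Bounded degree

A polynomial chart is holomorphic on all of $\mathbb C^n$. We can therefore run (4) in a very large ball, which improves the exponent when the degree is small.

**Theorem 9 (Stability under bounded degree).** *Let $\Omega$ be covered by countably many images of real polynomial maps of degree at most $D$ on $\mathbb R^n$. For $\lambda>0$ and $\varepsilon\in(0,1)$, put*

$$N:=\frac{2n(D+\lambda)\ln(1+\lambda)}{(1-\varepsilon)\lambda}.$$

*If $b\ge1$ and $(b-1)b^N<\varepsilon$, then $b^*(\Omega)\ge b$.*

*Proof.* By Lemma 1 and rescaling, we may assume that $\Theta=\phi(\zeta^*)$ for a single polynomial map $\phi$, with $|\zeta^*|\le\frac12$. There is a constant $h$, independent of the sufficiently large level $\ell_0$, such that:

- (a) $\|F_t(\zeta)-Y_t\|_\infty\le e^{b\ell_t+h}\max\{1,|\zeta|\}^D$ on $\mathbb C^n$;
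- (b) $\|F_t(\zeta)-Y_t\|_\infty\le\delta_t:=e^{b\ell_t-\ell_0+h}$ whenever $|\zeta-\zeta^*|\le e^{-\ell_0}$;
- (c) $E_t\ge e^{\ell_{t+1}-h}$ at every rise.

In (b), the disturbance is absorbed because $b\ell_t\ge\ell_0$. Run (4) with this $\delta_t$ and with $R=e^{\ell_0/\lambda}$. By (b) and (P2), for all $t$,

$$\frac{\operatorname{cap}(V_0)}{\operatorname{cap}(V_t)}\le\Big(1+\lambda+\frac{\lambda\ln2}{\ell_0}\Big)^n. \tag{12}$$

Since $V_t\subseteq\overline B_1$, (a) gives $E_t\le e^{b\ell_t+h}$. By (c), a rise therefore multiplies $\ell_t$ by at most $b+2h/\ell_0$. Take $\ell_0$ so large that

$$(b-1)(b+2h/\ell_0)^N+2h/\ell_0\le\varepsilon .$$

At each of the first $\lfloor N\rfloor+1$ rises, we then have

$$\ln(E_t/\delta_t)\ge\ell_0-(b-1)\ell_t-2h\ge(1-\varepsilon)\ell_0 .$$

Apply Lemma 2 with $M=e^{b\ell_t+h}R^D$, for which $\ln(M/\delta_t)=(1+D/\lambda)\ell_0$. Each of these rises multiplies the capacity by at most

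$$1-\frac{(1-\varepsilon)\lambda}{2(D+\lambda)}\le(1+\lambda)^{-n/N}.$$

If $\lfloor N\rfloor+1$ rises occurred, (12) would give

$$(1+\lambda)^{(\lfloor N\rfloor+1)/N}\le1+\lambda+\frac{\lambda\ln2}{\ell_0}.$$

This is false for large $\ell_0$. Hence there are at most $N$ rises, and the state is bounded. ∎

We use two choices of constants. First, take $\lambda=D$, $\varepsilon=\frac12$ and $b=1+\ln N/(2N)$. Then $(b-1)b^N\le\ln N/(2\sqrt N)\le1/e$, so

$$b^*(\Omega)\ge1+\frac{\ln N}{2N},\qquad N=8n\ln(1+D). \tag{13}$$

Second, fix $D$, take $\lambda=\varepsilon$, and set $b=1+(1-\varepsilon)\ln N/N$. Then $(b-1)b^N\le N^{-\varepsilon}\ln N\to0$ as $n\to\infty$. Since $N/n\to2D$ as $\varepsilon\to0$,

$$b^*(\Omega)\ge1+\Big(\frac1{2D}-o(1)\Big)\frac{\ln n}n . \tag{14}$$

**Corollary 10 (Dimension–degree law).** *Let $b_{n,D}$ be the infimum of $b^*$ over images of polynomial maps of degree at most $D$ on $\mathbb R^n$. With absolute implied constants, for all $n,D\ge1$,*

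$$b_{n,D}-1\asymp\frac1n\Big(1+\frac{\ln n}{\ln(1+D)}\Big).$$

*Proof.* Corollary 4 and (13) give

$$b_{n,D}-1\ge\max\Big\{\frac{\ln2}n,\ \frac{\ln n}{16\,n\ln(1+D)}\Big\}.$$

For the upper bound, (11) with an affine splitter of depth one gives $b_{n,D}\le\beta_n\le4$. This settles $n=1$ and shows that $b_{n,D}-1\asymp\ln b_{n,D}$.

For $n\ge2$, put $j=\lfloor\log_2(D+1)\rfloor$. Lagrange interpolation gives a splitter of depth $j$ and degree at most $D$. Apply (11) to $\mathcal V_{n,D}$. Since $jn/2\le N\le jn$,

$$\ln b_{n,D}\le\frac{\ln D+\ln(N+1)+1}{N}=O\Big(\frac{j+\ln n}{jn}\Big).\qquad∎$$

### 5.2 Low-rank matrices and pure states

We first record the benchmark for flat sets. Its proof is in Appendix A.

**Proposition 11 (Flat benchmark).** *If $\Omega$ is a finite union of convex sets whose largest dimension is $n\ge1$, then $b^*(\Omega)=\beta_n$.*

This covers entrywise sparsity, group sparsity, the simplex and the spectraplex. The remaining class in [1] is the set $\mathcal R_s$ of $m\times k$ matrices of rank at most $s$, where $1\le s\le\min\{m,k\}$. We also consider the extreme points $\mathcal Q_k:=\{yy^\top:y\in\mathbb R^k,\ |y|=1\}$ of the spectraplex.

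**Corollary 12 (Critical exponents under low rank).** *With $n=s(m+k-s)$,*

$$1+\frac{\ln(9n)}{18n}\le b^*(\mathcal R_s)\le\beta_n .$$

*For $m=k\ge3$,*

$$b^*(\mathcal R_1)\le2^{1/(3k-5)}\beta_{3k-5},\qquad b^*(\mathcal Q_k)\le2^{1/(2k-5)}\beta_{2k-5}.$$

*The asymptotic bounds tabulated in Section 1.2 also hold. In particular, for large $k$, the sets $\mathcal R_1$ and $\mathcal Q_k$ have strictly smaller critical exponents than linear spaces of their respective dimensions.*

*Proof. Lower bounds.* Up to a row permutation, every element of $\mathcal R_s$ equals $\begin{pmatrix}I\\P\end{pmatrix}Q$ with $P\in\mathbb R^{(m-s)\times s}$ and $Q\in\mathbb R^{s\times k}$. This map has degree at most two in $n$ variables. Thus (13) applies with $N=8n\ln3\le9n$, and (14) gives the constant $\frac14$. The same constant holds for $\mathcal Q_k$, which lies in the image of $y\mapsto yy^\top$.

*General rank.* Near a matrix with invertible leading $s\times s$ block, the $n$ entries in the first $s$ rows and columns can be prescribed freely. The remaining block is determined by setting the Schur complement to zero. So $\mathcal R_s$ carries $n$ copies of the affine functions of one variable, and (11) gives $\beta_n$.

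*Rank one.* The matrices $(1,x)(1,y)^\top$ with $x,y\in[-1,1]^{k-1}$ carry $k-1$ copies of $\operatorname{span}\{1,x_\alpha,y_\alpha,x_\alpha y_\alpha\}$. In one block, take the eight points with

$$x_\alpha-y_\alpha=\pm\tfrac12,\qquad x_\alpha+y_\alpha\in\{\pm\tfrac14,\pm\tfrac12\}.$$

The difference $x_\alpha-y_\alpha$ gives the first letter. At these points $4x_\alpha y_\alpha=(x_\alpha+y_\alpha)^2-\frac14$, so the product gives the modulus of the sum. The sum itself then gives its sign. After affine rescaling, these functions form a splitter of depth $3$ with $D=2$. Apply (11) with $N=3k-5$.

*Pure states.* Take $y=\big(\frac12,\frac{\tau_1}{2\sqrt k},\dots,\frac{\tau_{k-2}}{2\sqrt k},y_k\big)$, where $y_k>0$ makes $|y|=1$. Both $\tau_\alpha$ and $\tau_\alpha^2$ are multiples of entries of $yy^\top$. Hence $\mathcal Q_k$ carries $k-2$ copies of the univariate quadratics. At the points $\pm\frac14,\pm\frac12$, affine rescalings of $\xi^2$ and $\xi$ form a splitter of depth $2$. Apply (11) with $N=2k-5$.

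Finally, $2^{1/N}\beta_N=1+(1+o(1))\ln N/N$, which gives the constants $\frac23$ and $\frac12$. ∎

## 6. Conclusions and Future Directions

Structure in the parameter matrix enlarges the class of nonlinearities that feedback can stabilize. On analytic sets of dimension $n$, the best growth guarantee valid in all ambient dimensions is exactly $2^{1/n}$. Low-rank matrices improve the margin above linear growth by a factor of order $\ln n$, yet they can be strictly harder than a linear model with as many unknowns.

Three questions remain open. We have not determined the leading constant for low-rank matrices, or decided the endpoint $b=2^{1/n}$ in Theorem 3. Law (4) establishes what feedback can achieve, but we give no efficient way to compute its medians. Finally, our converse uses worst-case disturbances, so the threshold under independent noise requires a separate analysis.

## Appendix A. Proof of Proposition 11

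The set $\Omega$ carries $n$ copies of the affine functions of one variable, so (11) gives $b^*(\Omega)\le\beta_n$.

For the converse, let $1\le b<\bar b<\beta_n$. By Lemma 1, we may assume that $\Theta=\phi(\zeta^*)$, with $\phi$ affine and $\zeta^*$ in the real unit ball. Choose any $\hat\zeta_t$ in that ball that explains the past data with admissible disturbances, and predict $\widehat Y_t=F_t(\hat\zeta_t)$.

Let $g_t\in\mathbb R^n$ be the gradient of an entry of $F_t$ at which $E_t$ is attained, and put

$$S_t:=\{\xi\in\mathbb R^n:\ |\xi|\le2,\ |g_i^\top\xi|\le2w\text{ for }i<t\}.$$

This symmetric convex body contains $\zeta^*-\hat\zeta_t$. Let $\varrho_i(t)$ be the least circumradius of a section of $S_t$ by a linear subspace of codimension $i-1$. Set

$$p_i(t):=\ln\big(2e/\varrho_i(t)\big)\ge1,\qquad C_t:=\prod_{i=1}^np_i(t)^{-1}.$$

For a suitable constant $h$ and all large $\ell_0$, the following hold.

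1. We have $p_i(t)\le p_i(t+1)$, and $p_i(t+1)\le p_{i+1}(t)$ for $i<n$. This follows from $S_t\cap g_t^\perp\subseteq S_{t+1}\subseteq S_t$.
2. We have $p_i(t+1)\le\max\{p_i(t),\,b\ell_t+h\}$. Indeed, $S_{t+1}$ contains every $\xi\in S_t$ with $|g_t||\xi|\le2w$.
3. At a rise, $\sum_i\big(p_i(t+1)-p_i(t)\big)\ge\ell_{t+1}-h$.

To prove the third statement, note that $\max_{\xi\in S_t}|g_t^\top\xi|\ge E_t-w$. By Brunn's theorem, the central section is the largest section of $S_t$ orthogonal to $g_t$. Comparing the slab with the double cone over this section gives

$$\operatorname{vol}S_{t+1}\le\frac{2nw}{E_t-w}\operatorname{vol}S_t .$$

By John's theorem, $\prod_i\varrho_i(t)$ and $\operatorname{vol}S_t$ agree up to factors depending only on $n$. The statement now follows from (7).

At a rise, the nonempty intervals $(p_i(t),p_i(t+1))$ are thus disjoint, lie in $[1,b\ell_t+h]$, and have total length at least $\ell_{t+1}-h$. The integral of $1/p$ over them is smallest when they are pushed to the right end. With $z=\ell_{t+1}/\ell_t$ and $\ell_0$ as in (8), we obtain

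$$0<\frac{C_{t+1}}{C_t}\le1-\frac{\ell_{t+1}-h}{b\ell_t+h}\le1-\frac z{\bar b}.$$

Hence $z\le\bar b$, and $L_t=C_t\ell_t^n$ contracts at each rise by the factor

$$z^n(1-z/\bar b)\le(\bar b/\beta_n)^n<1 .$$

At other times $L_t$ does not increase, and the second statement gives (9). The record argument of Theorem 3 now bounds the state. ∎

## References

[1] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent," arXiv:2608.02256, 2026.

[2] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[3] C. Li and L.-L. Xie, "On robust stability of discrete-time adaptive nonlinear control," *Systems Control Lett.*, vol. 55, 2006.

[4] L.-L. Xie and L. Guo, "Fundamental limitations of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

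[5] C. Li, L.-L. Xie, and L. Guo, "A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems," *Commun. Inf. Syst.*, vol. 6, pp. 273–298, 2006.

[6] C. Li and L. Guo, "On feedback capability in a class of nonlinearly parameterized uncertain systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[8] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182, 2026.

[9] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[10] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2021.

[11] E. Bedford and B. A. Taylor, "A new capacity for plurisubharmonic functions," *Acta Math.*, vol. 149, pp. 1–40, 1982.

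[12] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

[13] U. Cegrell, "The general definition of the complex Monge–Ampère operator," *Ann. Inst. Fourier*, vol. 54, pp. 159–179, 2004.

[14] S. Nivoche, "Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy," *Invent. Math.*, vol. 158, 2004.
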